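# Grid discretizations of multistage stochastic programming problems under unknown dependence—optimality for uniform marginals in low dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The error of a grid discretization depends only on the marginal distributions. We ask whether other nodes, also fixed before the dependence between the components is known, can guarantee a smaller error. First, for non-atomic marginals with finite means, we express the worst-case expected loss of multistage problems with Lipschitz value functions exactly through worst-case quantization errors. Second, we prove a sharp bound for $p\ge1$ and $k\le p+1$. For any $n$ points of $\mathbb R^k$, some distribution with uniform marginals on $[0,1]$ makes the mean $p$-th power of the $l_p$ distance to these points at least $k2^{-p}(p+1)^{-1}n^{-p/k}$, and only the cubic grid attains this worst-case value. Third, for the same marginals, grids are shown to be asymptotically suboptimal if $p=1$, $k\ge19$, or $p=2$, $k\ge24$. Finally, we find the minimax expected loss, with its exact asymptotic constant, for uniform marginals and at most two random parameters per stage.

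**Keywords** Multistage stochastic programming · Discretization · Quantization · Copula · Minimax

## 1 Introduction

A discretization of a multistage stochastic programming problem (MSSPP) consists of nodes and their probabilities. It is often convenient to fix the nodes once and to recompute only the probabilities, for instance when the dependence between the random parameters changes with the history or is varied in a stress test.

### 1.1 Nodes chosen from the marginals

Šmíd (2009), building on Pflug (2001), bounded the expected loss caused by solving a discretized MSSPP anew at each stage. His tool is the *grid discretization*, whose nodes form a Cartesian product. By his Lemma 4, its $l_1$-Wasserstein error is the sum of the errors of the marginals. A grid therefore gives the same guarantee for every dependence structure. We ask whether this is the best guarantee that a fixed set of nodes can give.

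Let $\Gamma$ be the set of all distributions on $\mathbb R^k$ with given one-dimensional marginals. For $p\ge1$ and a finite non-empty $S\subset\mathbb R^k$, put

$$d_p(x,S)=\min_{s\in S}\sum_{i=1}^k|x_i-s_i|^p,\qquad D_p(S)=\sup_{P\in\Gamma}\int d_p(x,S)\,P(dx),\qquad D_{p,n}=\inf_{|S|\le n}D_p(S).$$

The integral of $d_1$ is the least $l_1$-Wasserstein distance between $P$ and a distribution carried by $S$. The integral of $d_2$ is the usual mean squared quantization error.

If the marginals are uniform on $[0,1]$, the centres of $n=m^k$ equal subcubes give

$$D_p(S)=\gamma_{k,p}\,n^{-p/k},\qquad \gamma_{k,p}:=\frac{k}{2^p(p+1)}. \tag{1}$$

We prove that every other $n$-point set is strictly worse when $k\le p+1$. This covers the plane for $p=1$, and dimensions two and three for $p=2$. We also show that some restriction is needed both on the dimension and on the marginals.

### 1.2 Quantization

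For a known distribution, the asymptotics of the best error are given by Zador's theorem (Graf and Luschgy 2000, Theorem 6.2). Pflug and Pichler (2026) use it to optimize scenario trees. In that setting grids are not optimal, even for the uniform distribution on a square or cube:

- For $k=2$, $p=1$, the checkerboard lattice gives the constant $\sqrt2/3$ instead of $1/2$.
- For $k=2$, $p=2$, the optimal constant is $5/(18\sqrt3)$ instead of $1/6$, and it belongs to the hexagonal lattice (Fejes Tóth 1959).
- For $k=3$, $p=2$, the best lattice is the body-centred cubic one (Barnes and Sloane 1983).

Optimization against the worst distribution with given marginals is also well studied (see Agrawal et al. 2012 or Chen et al. 2022). However, we know of no work on the placement of quantization nodes under this criterion, and of no lower bound for $D_{p,n}$ beyond those obtained by fixing one $P\in\Gamma$. By Zador's theorem, no fixed $P$ on the unit cube has a larger asymptotic constant than the uniform distribution. Such bounds therefore cannot reach (1) in the three cases above: the unfavourable distribution has to depend on the nodes.

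Our proof combines the duality theorem of Kellerer (1984) with a sharp integral inequality (Lemma 3), which is the main new ingredient.

## 2 Approximation of MSSPP with fixed nodes

We use the model of Šmíd (2009). Let $\xi_1$ be a constant and $\xi_i\in\mathbb R^{k_i}$, $i=2,\dots,M$, random vectors. Write $\bar\xi_i=(\xi_1,\dots,\xi_i)$ and $\bar x_i=(x_1,\dots,x_i)$. The conditional distributions are given by kernels $P_i(\cdot|\bar\xi_{i-1})$, defined for every history.

A problem consists of a cost $g_M(\bar x_M,\bar\xi_M)$ and feasible sets $\mathcal X_i(\bar x_{i-1},\bar\xi_i)$. Its value functions are $g_{M-1}=\min_{x_M\in\mathcal X_M}g_M$ and

$$g_{i-1}(\bar x_{i-1},\bar\xi_i)=\min_{x_i\in\mathcal X_i}\int g_i(\bar x_i,\bar\xi_i,z)\,P_{i+1}(dz|\bar\xi_i),\qquad i=1,\dots,M-1. \tag{2}$$

The optimal value is $g_0$.

An *approximation scheme* $\Pi$ replaces each kernel $P_i$ in (2) by a finitely supported kernel $\Pi_i$. At each stage, the decision maker takes an arbitrary solution of the resulting recursion, started at the history actually observed. The *expected loss* $\eta_\Pi$ is the true expected cost of these decisions minus $g_0$.

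We fix constants $K_1,\dots,K_{M-1}>0$ and sets $\Gamma_2,\dots,\Gamma_M$, where $\Gamma_i$ consists of all distributions on $\mathbb R^{k_i}$ with prescribed non-atomic marginals having finite means. We assume that:

(a) the minima in the exact and approximate recursions exist, the expectations exist and are finite, and the decisions are measurable;

(b) $P_i(\cdot|\bar\xi_{i-1})\in\Gamma_i$ for every history;

(c) $g_i(\bar x_i,\bar\xi_i,\cdot)$ is $K_i$-Lipschitz in the $l_1$ norm for every history, every feasible $\bar x_i$ and $i=1,\dots,M-1$.

**Definition 1** A *node system* is a tuple $\mathbf S=(S_2,\dots,S_M)$ of finite, non-empty, non-random sets $S_i\subset\mathbb R^{k_i}$. A scheme is *based on* $\mathbf S$ if each $\Pi_i(\cdot|\bar\xi_{i-1})$ is carried by $S_i$.

## 3 Worst-case expected loss in MSSPP

**Definition 2** The worst-case expected loss of a node system is

$$\mathcal E(\mathbf S)=\sup_{P_2,\dots,P_M}\ \inf_{\Pi\text{ based on }\mathbf S}\ \sup\ \eta_\Pi .$$

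The outer supremum is over kernels satisfying (b). The inner one is over problems satisfying (a) and (c) and over their approximate solutions.

Thus the nodes depend on the marginals only, while the probabilities may use the whole distribution. Neither depends on the costs.

**Lemma 1** *With $D_1(S_i)$ taken over $\Gamma_i$,*

$$\mathcal E(\mathbf S)=2\sum_{i=1}^{M-1}iK_i\,D_1(S_{i+1}).$$

*Proof* By Lemma 2 of Šmíd (2009), $\eta_\Pi\le2\sum_i i\,b_{i+1}$ whenever the integrals of $g_i(\bar x_i,\bar\xi_i,\cdot)$ under $P_{i+1}$ and $\Pi_{i+1}$ differ by at most $b_{i+1}$ for all histories and feasible decisions. Let $\Pi_i$ be the image of $P_i$ under rounding to a nearest node. By (c) we may take $b_{i+1}=K_iD_1(S_{i+1})$, which proves "$\le$".

For the converse, let $\xi_2,\dots,\xi_M$ be independent, with arbitrary distributions from $\Gamma_2,\dots,\Gamma_M$. Put $\chi_1=1$ and $\chi_i=1\{\xi_i\notin S_i\}$ for $i\ge2$. Since the marginals are non-atomic, $\chi_i=1$ almost surely. Define $Y_M=y_M=0$ and, for $i<M$,

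$$Y_i=K_id_1(\xi_{i+1},S_{i+1})+\chi_{i+1}y_{i+1}+(1-\chi_{i+1})Y_{i+1},\qquad y_i=\mathbb EY_i=\sum_{j=i}^{M-1}K_j\,\mathbb Ed_1(\xi_{j+1},S_{j+1}).$$

Take $\mathcal X_i=[-1,1]$ and $g_M=\sum_{i<M}\chi_i(x_iY_i+y_i)$. Backward induction gives $g_0=0$ and

$$g_j=\sum_{i\le j}\chi_i\big(x_iY_i^{(j)}+y_i\big),$$

where $Y_i^{(j)}$ is $Y_i$ with $\xi_{j+2},\dots,\xi_M$ integrated out.

The function $Y_i^{(j)}$ depends on $\xi_{j+1}$ only if $\chi_{i+1}=\dots=\chi_j=0$, and then it equals $K_jd_1(\xi_{j+1},S_{j+1})+y_{j+1}$. Exactly one $i\le j$ satisfies this condition together with $\chi_i=1$. Hence (c) holds.

Let $\Pi$ be any scheme based on $\mathbf S$. In the approximate problem solved at stage $i$, all future values are nodes, so $Y_i=0$ and $x_i=1$ is a solution. The true expected cost of these decisions is

$$2\sum_{i<M}y_i=2\sum_{j<M}jK_j\,\mathbb Ed_1(\xi_{j+1},S_{j+1}).$$

Taking the supremum over the distributions proves "$\ge$". □

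In particular, the factors $2i$ in Šmíd's bound cannot be reduced. Examples of a similar accumulation of errors are known in approximate dynamic programming (Bertsekas and Tsitsiklis 1996, Sect. 6.2).

## 4 Some results on quantization with given marginals

If an axis-parallel box is divided into equal cubes by hyperplanes parallel to its faces, we call the set of their centres a *cubic grid*.

**Theorem 1** *Let $p\ge1$ and $k\le p+1$. Let the marginals be uniform on compact intervals $J_1,\dots,J_k$, and let $V$ be the volume of $J_1\times\dots\times J_k$. Then every $n$-point set $S\subset\mathbb R^k$ satisfies*

$$D_p(S)\ge\gamma_{k,p}\,(V/n)^{p/k},$$

*with equality if and only if $S$ is a cubic grid of the box.*

Duality will turn an upper bound on $D_p(S)$ into a product weight on the box. Lemma 3 limits the weight that a single node can serve. Its proof rests on the following one-dimensional inequality.

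**Lemma 2** *Let $p\ge1$ and let $h:(0,X)\to(0,\infty)$, $X<\infty$, be bounded and non-increasing. Put*

$$\Psi(x)=\int_x^Xpy^{p-1}h(y)\,dy,\qquad\theta=\Psi/h,\qquad r(x)=x^p+\theta(x),$$

*and suppose that $r$ is non-decreasing. Let $0<x_0<X$ and $\lambda>0$ be such that $h\ge\lambda$ on $(0,x_0)$ and $h\le\lambda$ on $(x_0,X)$. Denote*

$$A=\int_0^{x_0}h,\quad B=\int_{x_0}^Xh,\quad A'=\int_0^{x_0}\Psi,\quad B'=\int_{x_0}^X\Psi,\quad m=\int_0^{x_0}\theta. \tag{3}$$

*Then*

$$N:=(p+1)\,\frac{A'B-AB'}{A+B}<\lambda m .$$

*Proof* Dividing $h$ by $\lambda$, we may assume $\lambda=1$. Write $\Psi_0=\Psi(x_0)$.

*Case 1: $(p-1)B\ge A$.* Since $(x\Psi)'=(p+1)\Psi-prh$ almost everywhere,

$$(p+1)A'=x_0\Psi_0+p\int_0^{x_0}rh,\qquad(p+1)B'=-x_0\Psi_0+p\int_{x_0}^Xrh .$$

Let $r_+$ be the right limit of $r$ at $x_0$. The last integral is at least $r_+B$, so

$$N\le x_0\Psi_0-\frac{pB}{A+B}\int_0^{x_0}(r_+-r)h\le x_0\Psi_0-\int_0^{x_0}(r_+-r).$$

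The second step uses $pB\ge A+B$, and $h\ge1$, $r\le r_+$ on $(0,x_0)$. Since $h\le1$ to the right of $x_0$, we have $\Psi_0\le r_+-x_0^p$. Hence

$$N\le\int_0^{x_0}(r(x)-x_0^p)\,dx<m.$$

*Case 2: $(p-1)B<A$.* The function $a(x)=\int_0^xh$ is concave, so $x/x_0\le a(x)/A$ for $x\le x_0$. Integrating by parts, and then using $px_0^{p-1}B\le\Psi_0$, we get

$$\begin{aligned}\int_0^{x_0}\Psi h&=\Psi_0A+\int_0^{x_0}px^{p-1}a\,h\le\Psi_0A+\frac{px_0^{p-1}A^2}{p+1}\\&\le\Psi_0A\,\frac{(p+1)B+A}{(p+1)B}<\frac{2\Psi_0A(A+B)}{(p+1)B}.\end{aligned}$$

The Cauchy–Schwarz inequality gives $A'^2\le m\int_0^{x_0}\Psi h$. Therefore

$$m>\frac{p+1}{A+B}\cdot\frac{BA'^2}{2A\Psi_0}. \tag{4}$$

For $x\ge x_0$, put $b(x)=\int_{x_0}^xh\le x-x_0$. Both $b$ and $px^{p-1}$ are non-decreasing, so Chebyshev's integral inequality for the measure $h\,dx$ yields

$$B'=\int_{x_0}^X(x-x_0)\,px^{p-1}h\ge\int_{x_0}^Xb\,px^{p-1}h\ge\frac1B\cdot\frac{B^2}2\cdot\Psi_0 .$$

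Consequently

$$A'B-AB'\le B\Big(A'-\frac{A\Psi_0}2\Big)\le\frac{BA'^2}{2A\Psi_0},$$

and (4) gives $N<m$. □

**Lemma 3** *Let $p\ge1$, $k\le p+1$, $T>0$, and let $\theta_1,\dots,\theta_k:[0,\infty)\to[0,\infty)$ be measurable. Then*

$$\int_{[0,\infty)^k}\prod_{i=1}^k\theta_i(x_i)\;1\Big\{\sum_{i=1}^k\big(x_i^p+\theta_i(x_i)\big)\le kT\Big\}\,dx\le\Big(\frac p{p+1}\,T^{1+1/p}\Big)^k. \tag{5}$$

*If equality holds, then $\theta_i(x)=T-x^p$ for each $i$ and almost every $x\in(0,T^{1/p})$.*

*Proof* By scaling we may take $T=1$. Let $R=k^{1/p}$. For measurable $r_i:[0,R]\to[0,k]$, define

$$I(r)=\int_{[0,R]^k}\prod_i\big(r_i(x_i)-x_i^p\big)_+\;1\Big\{\sum_ir_i(x_i)\le k\Big\}\,dx .$$

The left side of (5) equals $I(r)$ if we set $r_i=x^p+\theta_i$ where this is at most $k$, and $r_i=0$ elsewhere. From now on, $\theta_i$ denotes $(r_i-x^p)_+$. We show that $I$ has a maximizer, and that in every maximizer the $r_i$ are constant wherever they contribute to $I$.

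*Step 1: optimization of one function.* For $u\in[0,k]$ and $x\in[0,R]$, put

$$H_i(u)=\int\prod_{j\ne i}\theta_j(x_j)\;1\Big\{u+\sum_{j\ne i}r_j(x_j)\le k\Big\}\prod_{j\ne i}dx_j,\qquad\Psi_i(x)=\max_{0\le u\le k}(u-x^p)_+H_i(u).$$

The function $H_i$ is bounded, non-increasing and upper semicontinuous, so the maximum exists. The function $\Psi_i$ is Lipschitz and non-increasing, and it is positive exactly on an interval $[0,X_i)$ with $X_i\le R$. We have

$$I(r)=\int_0^R\theta_i(x)\,H_i(r_i(x))\,dx\le\int_0^R\Psi_i(x)\,dx . \tag{6}$$

For $x<X_i$, let $\rho(x)$ be any maximizing $u$, and put $h=H_i\circ\rho>0$. For $x<x'<X_i$, testing each maximizer at the other point gives

$$(x'^p-x^p)\,h(x')\le\Psi_i(x)-\Psi_i(x')\le(x'^p-x^p)\,h(x).$$

Hence $h$ is non-increasing and

$$\Psi_i(x)=\int_x^{X_i}py^{p-1}h(y)\,dy. \tag{7}$$

Moreover, $\rho$ is non-decreasing. Indeed, $\rho(x)>\rho(x')$ would force $h(x)=h(x')$, and then $\rho(x)$ would be strictly better than $\rho(x')$ at $x'$.

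If we replace $r_i$ by $\rho$, extended by the value $k$, then (6) becomes an equality. Doing this for $i=1,\dots,k$ in turn shows that it suffices to maximize $I$ over non-decreasing functions. The integrand of $I$ is bounded and upper semicontinuous in the values $r_i(x_i)$. Helly's selection theorem and the reverse Fatou lemma therefore provide a maximizer.

*Step 2: an inequality valid at every maximizer.* Let $r$ be any measurable maximizer and write $I=I(r)>0$. Equality holds in (6) for each $i$. After a change on null sets, which does not affect any $H_j$, the value $r_i(x)$ is a maximizing $u$ for every $x<X_i$. By Step 1 and (7), $h_i=H_i\circ r_i$ satisfies the assumptions of Lemma 2 on $(0,X_i)$, with $\Psi=\Psi_i$, $\theta=\theta_i$ and $r=r_i$.

Let $Q$ be the probability measure whose density is the integrand of $I(r)$ divided by $I$. Its $i$-th marginal density is $\Psi_i/I$. Put

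$$z=k-\sum_jr_j(x_j),\qquad\bar r_i=\int_0^{X_i}r_ih_i\Big/\int_0^{X_i}h_i ,$$

so that $z\ge0$ $Q$-almost surely. We claim that

$$(p+1)\,(\bar r_i-\mathbb E_Qr_i)\le\mathbb E_Qz, \tag{8}$$

with strict inequality unless $r_i$ is constant on $(0,X_i)$.

For $u\in(0,k)$, let $x_0(u)=\sup\{x<X_i:r_i(x)\le u\}$, with $\sup\emptyset=0$. Define $A,B,A',B',m$ by (3) at this point, and note that $A'+B'=I$. Writing both means as integrals of tail probabilities, we obtain

$$\bar r_i-\mathbb E_Qr_i=\int_0^k\Big(\frac B{A+B}-\frac{B'}I\Big)du=\frac1I\int_0^k\frac{A'B-AB'}{A+B}\,du .$$

On the other hand,

$$\begin{aligned}\mathbb E_Qz&=\int_0^kQ\Big\{r_i\le u\le k-\sum_{j\ne i}r_j\Big\}\,du\\&=\frac1I\int_0^kH_i(u)\Big(\int_{\{r_i\le u\}}\theta_i\,dx\Big)du\ge\frac1I\int_0^kH_i(u)\,m\,du .\end{aligned}$$

If $x_0(u)\in\{0,X_i\}$, then $A'B-AB'=0$. Otherwise Lemma 2 applies with $\lambda=H_i(u)$. The latter happens on an interval of values of $u$ if $r_i$ is not constant on $(0,X_i)$. This proves the claim.

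*Step 3: contraction towards constants.* Suppose that some $r_i$ is not constant on $(0,X_i)$. Summing (8) and using $k\le p+1$, we get

$$\sum_i\bar r_i<\sum_i\mathbb E_Qr_i+\frac k{p+1}\,\mathbb E_Qz\le k .$$

Choose $t_i>\bar r_i$ with $\sum_it_i=k$, and put $r_i^\varepsilon=r_i+\varepsilon(t_i-r_i)$ for $0\le\varepsilon\le1$. The measure $Q$ is carried by

$$\Omega=\Big\{x:\ \sum_ir_i(x_i)\le k,\ \ x_i<X_i\text{ for all }i\Big\}.$$

On $\Omega$ all $\theta_i$ are positive and $\sum_ir_i^\varepsilon\le k$. Hence

$$I(r^\varepsilon)\ge\int_\Omega\prod_i\big(\theta_i+\varepsilon(t_i-r_i)\big)_+\,dx,$$

with equality at $\varepsilon=0$. By dominated convergence, the right derivative of the right side at zero is

$$I\sum_i\mathbb E_Q\frac{t_i-r_i}{\theta_i}=\sum_i\int_0^{X_i}(t_i-r_i)\,h_i>0 .$$

This contradicts the maximality of $r$.

Thus each $r_i$ equals a constant $c_i$ on $(0,X_i)$, and $\sum_ic_i\le k$ because $\Omega$ has positive measure. By the inequality of arithmetic and geometric means,

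$$I=\prod_i\int_0^{X_i}(c_i-x^p)\,dx\le\prod_i\frac p{p+1}\,c_i^{1+1/p}\le\Big(\frac p{p+1}\Big)^k .$$

Equality requires $c_i=X_i=1$ for all $i$. Both assertions follow. □

*Proof of the Theorem* We use the duality theorem for marginal problems (Kellerer 1984). For a continuous function $c$ on a product of compact intervals, the maximum of $\int c\,dP$ over all $P$ with marginals $\mu_1,\dots,\mu_k$ equals the infimum of $\sum_i\int\phi_i\,d\mu_i$ over continuous $\phi_i$ with $\sum_i\phi_i(x_i)\ge c(x)$ everywhere.

For Lipschitz $c$ the infimum is attained. Indeed, replacing each $\phi_i$ in turn by the least admissible function makes them uniformly Lipschitz, and the Arzelà–Ascoli theorem applies after the additive constants are normalized.

Let $\phi_1,\dots,\phi_k$ be optimal for $c=d_p(\cdot,S)$, and write $D=D_p(S)$. By adding constants with zero sum, we arrange that each $\phi_i$ has mean $D/k$. Put $\ell=(V/n)^{1/k}$ and $T=(\ell/2)^p$, and suppose that

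$$D\le\gamma_{k,p}\,\ell^p=\frac{kT}{p+1}. \tag{9}$$

Define $\theta_i=(T-\phi_i)_+$ on $J_i$ and $\theta_i=0$ elsewhere. Then $\int\theta_i\ge|J_i|(T-D/k)$.

If $\prod_i\theta_i(x_i)>0$, then $\theta_i(x_i)=T-\phi_i(x_i)$ for all $i$. Hence, for a node $s$ nearest to $x$, the point $x$ belongs to

$$C_s=\Big\{x:\ \sum_i\big(|x_i-s_i|^p+\theta_i(x_i)\big)\le kT\Big\}.$$

We apply Lemma 3 to the functions $t\mapsto\theta_i(s_i\pm t)$ in each of the $2^k$ orthants at $s$. Since $2T^{1/p}=\ell$, we get

$$V\Big(\frac{pT}{p+1}\Big)^k\le V\Big(T-\frac Dk\Big)^k\le\int\prod_i\theta_i\le\sum_{s\in S}\int_{C_s}\prod_i\theta_i\le n\ell^k\Big(\frac{pT}{p+1}\Big)^k .$$

The two ends coincide, so equality holds throughout. In particular, (9) cannot be strict, which proves the bound.

Equality also holds in each application of Lemma 3. For every node $s$ and every $i$, we therefore have $\theta_i(y)=T-|y-s_i|^p$ almost everywhere on $(s_i-\ell/2,\,s_i+\ell/2)$. These intervals lie in $J_i$, and two of them with different centres cannot overlap. So the $i$-th coordinates of the nodes take at most $|J_i|/\ell$ values.

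Since $n=\prod_i(|J_i|/\ell)$, they take exactly that many values, and $S$ is their full product. Hence $S$ is a cubic grid. Conversely, a cubic grid gives the error $kT/(p+1)$ for every $P\in\Gamma$. □

*Remark 1* Inequality (5) fails for $p=1$, $k=4$, $T=1$. Take $\theta_i(x)=6/7-x$ for $x\le9/14$ and $\theta_i(x)=(10/7-x)_+$ otherwise. The left side is then $2^{-4}(135/196)^3(619/196)>1.03\cdot2^{-4}$.

Theorem 1 also yields a bound for non-uniform marginals. It is Zador's formula with the constant of the cubic lattice in place of the optimal quantization constant. The localization in the proof is the usual one from the proof of Zador's theorem.

**Corollary** *Let $p\ge1$, $k\le p+1$, and let some $P\in\Gamma$ have an almost everywhere continuous density $f$. Then*

$$\liminf_{n\to\infty}n^{p/k}D_{p,n}\ge\gamma_{k,p}\,\|f\|_{k/(k+p)},\qquad\text{where }\|f\|_q=\Big(\int f^q\Big)^{1/q}.$$

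*Proof* Let $g=\sum_jg_j1_{C_j}\le f$, where $g_j>0$ and the $C_j$ are finitely many disjoint closed axis-parallel cubes. The supremum of $\|g\|_{k/(k+p)}$ over such $g$ is $\|f\|_{k/(k+p)}$, so it suffices to prove the bound with $g$ in place of $f$.

Choose $\delta>0$ such that the closed $\delta$-neighbourhoods of the cubes in the $l_p$ norm are disjoint. Let $S_0$ be a finite $\delta$-net of $\bigcup_jC_j$. Given $S$ with $|S|\le n$, let $S^j$ be the part of $S\cup S_0$ within distance $\delta$ of $C_j$, and put $n_j=|S^j|$. Then $d_p(\cdot,S)\ge d_p(\cdot,S^j)$ on $C_j$.

Among the distributions on $C_j$ with uniform marginals, let $R_j$ maximize the mean of $d_p(\cdot,S^j)$. The measure $(f-g)\,dx+\sum_jg_j|C_j|R_j$ belongs to $\Gamma$. Theorem 1 and Hölder's inequality give

$$D_p(S)\ge\gamma_{k,p}\sum_jg_j|C_j|^{1+p/k}n_j^{-p/k}\ge\gamma_{k,p}\,\|g\|_{k/(k+p)}\,(n+|S_0|)^{-p/k}.\qquad\square$$

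*Remark 2* Let $k=2$, $p=1$, and let both marginals have a density $\varphi$ with a finite moment of some order greater than one. By Zador's theorem on the line, the best product set with at most $n$ nodes has $D_1\sim\frac12(\int\sqrt\varphi)^2n^{-1/2}$. For normal marginals, the Corollary with $f=\varphi\otimes\varphi$ shows that this is asymptotically within the factor $\sqrt{32/27}<1.09$ of $D_{1,n}$.

For heavy tails the factor can be arbitrarily large. If $\varphi(x)=ax^{-a-1}$ on $[1,\infty)$, $a>1$, the constant of the best product set is $2a(a-1)^{-2}$. Put

$$\beta=2^{1-a},\qquad t_j=\big((n-1)(1-\beta)\beta^j\big)^{1/2},\quad j\ge0.$$

Let $S$ consist of the origin and, for each $j$ with $t_j\ge1$, the cubic grid of $[0,2^{j+1}]^2$ with $\lfloor t_j\rfloor^2$ nodes. Then $|S|\le n$. The event $2^j\le\max(x_1,x_2)<2^{j+1}$ has probability at most $2^{1-aj}$, and on it $d_1(x,S)\le2^{j+2}/t_j$. Hence

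$$D_1(S)\le8\,(1-\beta)^{-1/2}\big(1-\sqrt\beta\big)^{-1}(n-1)^{-1/2},$$

and this constant is only $O((a-1)^{-3/2})$ as $a\downarrow1$.

In high dimensions, grids are suboptimal even for uniform marginals. This follows from classical covering constructions.

**Theorem 2** *Let the marginals be uniform on $[0,1]$.*

(i) *If $p=1$ and $k\ge19$, or $p=2$ and $k\ge24$, then $\limsup_nn^{p/k}D_{p,n}<\gamma_{k,p}$.*

(ii) *For all $k$ and $n$, we have $n^{1/k}D_{1,n}\ge\frac2e\gamma_{k,1}$. Moreover, $\limsup_nn^{1/k}D_{1,n}=\big(\frac2e+o(1)\big)\gamma_{k,1}$ as $k\to\infty$.*

*Proof* (i) Let $\Lambda$ be a lattice of covolume $v$ containing $b\mathbb Z^k$. Let $\omega$ be the maximum of $\mathbb Ed_p(U,\Lambda)$ over random vectors $U$ with components uniform on $[0,b]$; it exists by weak compactness.

For $L\in b\mathbb N$, the lattice points within the covering radius of $[0,L]^k$ number $(1+o(1))L^k/v$ as $L\to\infty$. Reduction modulo $b$ shows that their worst-case error on this cube is at most $\omega$. Rescaling, and using the monotonicity of $D_{p,n}$ in $n$, we get

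$$\limsup_nn^{p/k}D_{p,n}\le\omega\,v^{-p/k}. \tag{10}$$

For $p=1$, take the lattice of Golomb and Welch (1970),

$$\Lambda=\Big\{z\in\mathbb Z^k:\ \sum_jjz_j\equiv0\pmod{2k+1}\Big\},\qquad v=b=2k+1.$$

Every non-zero residue is $\pm j$ for some $j\le k$. Hence $d_1(x,\Lambda)\le1+\sum_j\operatorname{dist}(x_j,\mathbb Z)$, and $\omega\le1+k/4$. The right side of (10) is thus below $k/4$ if $(1+4/k)^k<2k+1$. For $k=19$ this reads $37.7\ldots<39$. It remains true for larger $k$, because the derivative of $\ln(2k+1)-k\ln(1+4/k)$ is at least $\frac2{2k+1}-\frac{16}{k(k+4)}$, which is positive for $k\ge13$.

For $p=2$ and $k=24$, take the Leech lattice in its usual coordinates. It has covolume $1$, contains $\sqrt8\,\mathbb Z^{24}$, and has covering radius $\sqrt2$ (Conway et al. 1982). Thus $d_2(x,\Lambda)\le2$, with equality only at vertices of Voronoi cells. These form a countable set, which $U$ avoids almost surely. Hence $\omega<2=\gamma_{24,2}$.

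For $k>24$, multiply these nodes by a midpoint grid with $\lceil L\rceil$ points in each further coordinate. This gives $(1+o(1))L^k$ nodes and an error of at most $\omega+(k-24)/12<\gamma_{k,2}$.

(ii) The lower bound is the standard volume estimate. For independent components, $\mathbb P\{d_1(\xi,S)\le t\}\le n(2t)^k/k!$. Integration gives

$$D_1(S)\ge\frac k{2(k+1)}\Big(\frac{k!}n\Big)^{1/k}\ge\frac k{2e}\,n^{-1/k},$$

because $k!\ge((k+1)/e)^k$.

By Rogers (1957), for $k\ge3$ the space $\mathbb R^k$ can be covered by translates of any convex body with density at most $\vartheta_k=k\ln k+k\ln\ln k+5k$. Applying this to $l_1$ balls, we get

$$\limsup_nn^{1/k}D_{1,n}\le\tfrac12(k!\,\vartheta_k)^{1/k}=(1+o(1))\,\frac k{2e}.\qquad\square$$

## 5 Minimax value of the expected loss

We return to the setting of Sects. 2 and 3. For a node system $\mathbf S$ with $n_i=|S_i|$, denote

$$\bar\eta=\frac12\sum_{i=1}^{M-1}iK_i\,k_{i+1}\,n_{i+1}^{-1/k_{i+1}} .$$

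For uniform marginals on $[0,1]$ and cubic grids, this is the upper bound given by Theorem 2 of Šmíd (2009).

**Theorem 3** *Assume (a)–(c), and let all prescribed marginals be uniform on $[0,1]$.*

(i) *If $k_i\le2$ for $i=2,\dots,M$, then every node system satisfies $\mathcal E(\mathbf S)\ge\bar\eta$, with equality if and only if each $S_i$ is a cubic grid. Moreover, as $n\to\infty$,*

$$\inf_{n_2\cdots n_M\le n}\mathcal E(\mathbf S)\sim\frac\kappa2\Big(\frac Cn\Big)^{1/\kappa},\qquad\kappa=\sum_{i=2}^Mk_i,\quad C=\prod_{i=1}^{M-1}(iK_i)^{k_{i+1}} . \tag{11}$$

(ii) *In any dimensions, cubic grids give $\mathcal E(\mathbf S)=\bar\eta$, and every node system satisfies $\mathcal E(\mathbf S)\ge\frac2e\bar\eta$.*

(iii) *If $k_j\ge19$ and $S_j$ is a product set with sufficiently many nodes, then replacing $S_j$ by a suitable set of at most $n_j$ nodes strictly decreases $\mathcal E(\mathbf S)$.*

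*Proof* The first assertion of (i) follows from Lemma 1 and Theorem 1 with $p=1$. The inequality of arithmetic and geometric means with weights $k_{i+1}/\kappa$ gives $\bar\eta\ge\frac\kappa2(C/n)^{1/\kappa}$ whenever $n_2\cdots n_M\le n$.

Conversely, put $t=(n/C)^{1/\kappa}$, and let $S_{i+1}$ be the cubic grid with $\lfloor iK_it\rfloor$ points per coordinate. Then $n_2\cdots n_M\le n$ and $\mathcal E(\mathbf S)\sim\kappa/(2t)$, which proves (11).

Part (ii) follows from Lemma 1, formula (1) and Theorem 2(ii).

For (iii), suppose that the factors of $S_j$ have $m_1,\dots,m_{k_j}$ points. Theorem 1 in dimension one gives

$$D_1(S_j)\ge\sum_\nu\frac1{4m_\nu}\ge\frac{k_j}4\,n_j^{-1/k_j}.$$

By Theorem 2(i), this exceeds $D_{1,n_j}$ for large $n_j$. Lemma 1 completes the proof. □

## 6 Conclusion

Grids can be improved upon when the joint distribution is known. When the nodes must serve every dependence structure with uniform marginals, no such improvement is possible in dimensions $k\le p+1$. In particular, with at most two random parameters per stage, Šmíd's bound for cubic grids is the exact minimax expected loss, and no other nodes attain it.

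We have not decided whether grids are asymptotically optimal for $p=1$, $3\le k\le18$, or for $p=2$, $4\le k\le23$. By Remark 1, the case $p=1$, $k=4$ would need a different argument. For non-uniform marginals, the Corollary gives only a lower bound, and the exact constant remains open.
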